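\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nolistsep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\avg}{avg}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}

\title{\bf The Cost of Constant Prices in Network Revenue Management Under General Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleywegt and Shao showed that, under a Markov chain choice model, a seller who controls product availability never needs to change prices in the fluid network revenue management problem.
We determine how much of this conclusion survives under general choice models.
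Consider a network with $m$ resources.
For random utility models that are quasilinear in price, with arbitrarily correlated valuations and no price floors, the worst-case ratio between the profits of dynamic and constant prices is $\Theta(\sqrt{\log m})$.
For arbitrary substitutable choice models it is $\Theta(\log m/\log\log m)$, and either price floors or product-specific price sensitivities suffice to force this larger ratio.
If each product may have $K$ prices, the two ratios become $\Theta(1+\sqrt{(\log m)/K})$ and $\Theta(1+\log m/\log(K\log m))$.
The guarantees are attained by calendars with booking limits, and the matching lower bounds hold for finite mixtures of logit models.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many sellers can open and close products far more easily than they can reprice them.
An airline, for example, files a few fares for each itinerary and then manages their availability.
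How much profit does such a seller give up relative to one who can also change prices freely?

Two answers are available for the fluid problem with a time-invariant choice model:
\begin{enumerate}[label=(\roman*)]
\item under the Markov chain (MC) model with exponential purchase probabilities, nothing is lost on any network \citep{ks};
\item under any choice model, linear programming shows that $m+1$ offers suffice for a network with $m$ resources, so keeping the best one loses at most a factor of $m+1$.
\end{enumerate}
The first answer rests on a convex reformulation that is not available for models such as mixed logit.
The second says little about a large network.
To our knowledge, no bound sublinear in $m$ was known for general random utility models, nor was it known whether the loss is bounded by a constant.

This paper determines the worst-case loss up to absolute constant factors, for every number of resources and every number of prices per product.
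Table~\ref{tab} lists the results.
Constant prices lose a factor that is unbounded but grows very slowly.
To secure a small fixed fraction of the dynamic profit, order $\log m$ prices per product are necessary and sufficient when each customer has a single price sensitivity and the seller is free to discount.
If either condition is dropped, a power of $m$ is required.

\begin{table}[h]
\centering
{\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l||l|l|l}
\hline
Choice model & One price & $K$ prices & Reference\\
\hline\hline
MC, exponential purchase & $1$ & $1$ & \citet{ks}\\
\hline
Quasilinear, no price floors & $\Theta(\sqrt{\log m})$ & $\Theta\big(1+\sqrt{(\log m)/K}\big)$ & Theorem~\ref{thm:ql}\\
\hline
Substitutable & $\Theta\big(\frac{\log m}{\log\log m}\big)$ & $\Theta\big(1+\frac{\log m}{\log(K\log m)}\big)$ & Theorem~\ref{thm:sub}\\
\hline
\end{tabular}}
\caption{Worst-case ratio of the profit with unrestricted prices to the profit with one or $K$ prices per product. Assortments may vary over time in all cases.}
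\label{tab}
\end{table}

The closest work is \citet{ks}, whose comparison between dynamic and constant prices we adopt.
Their proof replaces the prices of a product by an average price.
Under general substitution, that can send valuable customers to cheap products.
We instead change the \emph{time} spent on each offer by a heavy-tailed random factor, so that one price of a product can make many of the sales that were spread over all its prices.
For quasilinear utilities we combine this with a discount that merges nearby prices.
The main lower bound comes from a construction over finite fields, in which the inventories of cheap products force the seller to rotate through more offers than the expensive products can be priced for.

Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:model} defines the problem.
Sections~\ref{sec:sub} and~\ref{sec:ql} treat substitutable and quasilinear models.
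Section~\ref{sec:concl} concludes, and the Appendix contains the longer proofs.

\section{Related Literature}
\label{sec:lit}

\emph{\underline{Network Revenue Management}:}
Fluid approximations were developed for network pricing by \citet{gvr} and studied for assortment control by \citet{lvr}.
\citet{ft} and \citet{dst} solve the assortment and pricing problems under the MC model, and \citet{ks} join the two.
Profit is concave in the market shares for nested logit and generalized extreme value models under restrictions on the price sensitivities \citep{lh,zrt}, which makes a single price vector optimal when prices are unrestricted.
For finite mixtures of logit models, \citet{pm} approximate constrained pricing problems with a fixed number of segments.

\emph{\underline{Limited Price Flexibility}:}
\citet{ciz} studies the joint choice of fares and seat allocations.
\citet{zl} compare dynamic pricing with static pricing and availability control numerically.
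\citet{msz} bound the loss from fixing a calendar of offers in advance, where prices may vary along the calendar.
\citet{bmz} analyze two-price policies for reusable resources.
The losses in these last two papers come from random demand and vanish, in relative terms, in large markets.
The loss studied here persists in large markets.

\emph{\underline{Algorithmic Pricing}:}
\citet{gur} give an envy-free pricing guarantee that is logarithmic in the number of buyers, a quantity that is unbounded in our setting.
\citet{chms} obtain constant factors for posted prices under independent valuations.
\citet{chk} separate static from dynamic item prices for buyers of bundles.

We borrow several techniques.
The observation that discounts steer quasilinear buyers toward expensive options is usually credited to Nisan; see \citet{bbhm}.
Dividing weights by independent uniform variables is the device behind priority sampling \citep{dlt} and precision sampling \citep{ako}.
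Lemma~\ref{lem:limits} is a version of sub-assortment sampling \citep{fns}.
Geometric price scales on which cheap products cannibalize expensive ones appear in the hardness proofs of \citet{bk} and \citet{afls}.

\section{Choice Models and Selling Plans}
\label{sec:model}

There is a set $\J$ of $J$ products, and there are $m$ resources.
A unit of product $j$ costs $\psi_j$ and uses $\phi_{rj}\ge0$ units of resource $r$, whose capacity is $b_r\ge 0$.
The price $x_j$ must lie between $\underline{x}_j$ and $\overline{x}_j$, where $\overline{x}_j=\infty$ is allowed.
An instance has \emph{no price floors} if $\underline{x}_j\le\psi_j$ for all $j$.

An \emph{offer} is an assortment $\A\subseteq\J$ with prices $x$ for its products.
A customer who sees this offer buys $j$ with probability $P_j^{\A}(x)$, which is zero for $j\notin\A$.
We consider two classes of models.
\begin{enumerate}
\item A model is \emph{substitutable} if $P_j^{\A'}(x)\ge P_j^{\A}(x)$ whenever $j\in\A'\subseteq\A$. No assumption is made about the effect of changing prices.
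\item A model is \emph{quasilinear} if each customer has a random valuation vector $V\in\mathbb{R}^{J}$ and buys the offered product with the largest surplus $V_j-x_j$, provided that this surplus is nonnegative. Ties follow a fixed order. The distribution of $V$ is arbitrary.
\end{enumerate}

\begin{remark}
The MC model is substitutable, and so is utility maximization with any assortment-independent utilities and a fixed order for ties.
Utilities $\xi_j-\beta x_j$ with an outside option $\xi_0$ and a random $\beta>0$ are quasilinear, with $V_j=(\xi_j-\xi_0)/\beta$.
Thus the second class contains nested logit, probit and mixed logit models in which each customer has one price coefficient.
\end{remark}

Let $\lambda$ be the expected number of customers, and rescale time so that they arrive at a constant rate on $[0,1]$.
A \emph{plan} is a finite list of offers $(\A_s,x^s)$ with durations $w_s>0$.
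Write $d_j^s:=\lambda P_j^{\A_s}(x^s)$ for the sales rates and $p_j^s:=x_j^s-\psi_j$ for the margins.
The choice-based problem is
\begin{equation}
\sup\ \sum_s w_s\sum_{j\in\A_s}p_j^sd_j^s
\qquad\text{s.t.}\qquad
\sum_s w_s\sum_{j\in\A_s}\phi_{rj}d_j^s\le b_r\quad\forall\, r,
\qquad \sum_s w_s=1.
\tag{$\mathsf{CBP}$}
\end{equation}
Let $Z_\infty$ be the supremum over all plans.
Let $Z_K$ be the supremum over \emph{$K$-price plans}, in which each product is offered at no more than $K$ distinct prices.
Measurable paths of offers add nothing, since the mean of an integrable random vector is a convex combination of its values.
Hence $Z_\infty$ and $Z_1$ extend the problems $\mathsf{CBP}_1$ and $\mathsf{CBP}_2$ of \citet{ks} to general choice models.

Let $\Gamma_{\rm sub}(m,K)$ be the supremum of $Z_\infty/Z_K$ over substitutable instances with at most $m$ resources and $0<Z_\infty<\infty$.
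Define $\Gamma_{\rm ql}(m,K)$ in the same way over quasilinear instances with no price floors.

For the upper bounds we fix a feasible plan and convert it into a $K$-price plan.
Let $\PP$ be the set of pairs $(j,s)$ with $d_j^s>0$ and $p_j^s>0$.
For $S\subseteq\PP$, define
\[
\Pi(S):=\sum_{(j,s)\in S}w_sp_j^sd_j^s,
\qquad
y_j:=\sum_{s:(j,s)\in\PP}w_sd_j^s,
\qquad
H:=\sum_s w_s\ln\frac1{w_s}.
\]
The fixed plan earns at most $\Pi(\PP)$.
Any plan that sells at most $y_j$ units of each product $j$ is feasible.
Products with $y_j=0$ are ignored.

\begin{remark}
\label{rmk:entropy}
With the offers held fixed, optimizing the durations is a linear program with $m+1$ constraints.
A basic optimal solution uses at most $m+1$ offers.
In bounding $Z_\infty$, we may therefore assume that $H\le\ln(m+1)$.
\end{remark}

\section{Substitutable Choice Models}
\label{sec:sub}

\subsection{Booking Limits and Random Durations}

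We first give a sufficient condition for sales targets to be attainable.

\begin{lemma}
\label{lem:limits}
Suppose that the model is substitutable.
Let $t_s\ge0$ with $\sum_st_s\le1$, and let $\sigma_{js}\in[0,t_sd_j^s]$ for $(j,s)\in\PP$.
Suppose that, for each $j$, at most $K$ of the $\sigma_{js}$ are positive and $\sum_s\sigma_{js}\le y_j$.
Then $Z_K\ge\sum_{(j,s)\in\PP}p_j^s\sigma_{js}$.
\end{lemma}

\begin{proof}
For each $s$, use a period of length $t_s$.
Offer the products with $\sigma_{js}>0$ at the prices $x^s$, and close product $j$ once it has sold $\sigma_{js}$ units in this period.
While it is open, it sells at rate at least $d_j^s$, so it reaches its target.
Offer nothing in any remaining time.
This is a feasible $K$-price plan with the stated profit.
\end{proof}

The next lemma is used in both upper bounds.
It recovers the profit from any set of pairs, and it loses less when those pairs account for a small part of each product's volume.

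\begin{lemma}
\label{lem:thin}
Suppose that the model is substitutable.
Let $M\ge1$, and let $S\subseteq\PP$ satisfy $\sum_{s:(j,s)\in S}w_sd_j^s\le y_j/M$ for every $j$.
Then
\[
\Pi(S)\ \le\ \left(18+\frac{16H}{1+\ln\big(KM(1+H)\big)}\right)Z_K .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

\subsection{A Matching Instance}

Our lower bounds use finitely many customer types with deterministic utilities and zero costs.
Each product has its own inventory, so $m=J$.
The bounds on $Z_K$ hold however ties are broken, even randomly and differently in each offer.

\begin{lemma}
\label{lem:lowsub}
Let $G\ge2$ and $K\ge1$ be integers, and put $R=64GK$.
There is an instance with $\log_2m\le4G+16\log_2R+4$ and
\[
Z_\infty/Z_K\ \ge\ G/(8\log_2R).
\]
It can be chosen in either of two forms:
\begin{enumerate}[label=(\Roman*)]
\item quasilinear, with price bounds;
\item with utilities $\xi_j-\beta_jx_j$, where the $\beta_j>0$ are common to all customers, and prices in $[0,\infty)$.
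\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lowsub}.
\end{proof}

Together, these lemmas determine the ratio for substitutable models.

\begin{theorem}
\label{thm:sub}
Let $m,K\ge1$ and $\ell=\ln(m+1)$.
For an absolute constant $c>0$,
\[
c\left(1+\frac{\ell}{\ln(2+K\ell)}\right)
\ \le\ \Gamma_{\rm sub}(m,K)\ \le\
18+\frac{16\,\ell}{\ln(2+K\ell)} .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:thin} with $S=\PP$ and $M=1$.
Its bound increases with $H$, so Remark~\ref{rmk:entropy} and the inequality $eK(1+\ell)\ge2+K\ell$ give the upper bound.

For the lower bound, take $G=\lfloor(\log_2m)/8\rfloor$.
If $G\ge2$ and $G\ge8\log_2(64GK)$, the instance of Lemma~\ref{lem:lowsub} has at most $2^{6G+4}\le m$ resources and gives the claim.
Otherwise $\ell/\ln(2+K\ell)$ is bounded by an absolute constant, and $\Gamma_{\rm sub}\ge1$ suffices.
\end{proof}

\section{Quasilinear Choice Models}
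\label{sec:ql}

\subsection{Merging Nearby Prices}

Call an interval $[c,2c)$ with $c>0$ a \emph{band}.
With quasilinear utilities, all margins of a product within one band can be replaced by a single discounted margin.
Some customers then switch products, but never to one with a much smaller margin.

\begin{lemma}
\label{lem:band}
Suppose that the model is quasilinear and has no price floors.
Choose at most $K$ disjoint bands for each product.
Let $S$ consist of the pairs $(j,s)\in\PP$ for which $p_j^s$ lies in a band of $j$.
Then $\Pi(S)\le10Z_K$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:band}.
\end{proof}

Margins near a product's average margin occupy few bands.
Margins far above the average carry little volume, so Lemma~\ref{lem:thin} applies to them with a large $M$.
Balancing these two cases will give the square root.

\subsection{A Matching Instance}

A lower bound must withstand two responses by the seller.
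Discounts defeat any construction that relies on small price differences.
Moreover, a cheap product that attracts high-value customers can itself be repriced to serve them.
The next instance withstands both, even though each customer simply buys the cheapest acceptable product within her budget.

\begin{lemma}
\label{lem:lowql}
Let $G\ge2$ and $K\ge1$ be integers.
There is a quasilinear instance with prices in $[0,\infty)$ such that $\ln m\le75G^2K$ and $Z_\infty/Z_K\ge G/42$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lowql}.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:ql}
Let $m,K\ge1$ and $\ell=\ln(m+1)$.
For an absolute constant $c>0$,
\[
c\left(1+\sqrt{\ell/K}\right)\ \le\ \Gamma_{\rm ql}(m,K)\ \le\ 56+68\sqrt{\ell/K}.
\]
\end{theorem}

\begin{proof}
Let $\bar p_j:=\sum_{s:(j,s)\in\PP}w_sp_j^sd_j^s/y_j$ be the average margin of product $j$.
Put $n=1+\lfloor\sqrt{H/K}\rfloor$ and $M=2^{nK-1}$.
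Divide $\PP$ into three parts.

The pairs with $p_j^s<\bar p_j/2$ contribute at most $\Pi(\PP)/2$.
The margins in $[\bar p_j/2,M\bar p_j)$ occupy $nK$ bands, so $n$ applications of Lemma~\ref{lem:band} bound their contribution by $10nZ_K$.
The pairs with $p_j^s\ge M\bar p_j$ have volume at most $y_j/M$ for each $j$.
Since $1+\ln M\ge nK\ln2$, Lemma~\ref{lem:thin} bounds their contribution by $(18+24H/(nK))Z_K$.
Therefore
\[
\Pi(\PP)\ \le\ 2\left(10n+18+\frac{24H}{nK}\right)Z_K\ \le\ \left(56+68\sqrt{H/K}\right)Z_K,
\]
and Remark~\ref{rmk:entropy} gives the upper bound.

For the lower bound, take $G=\lfloor\sqrt{(\ln m)/(75K)}\rfloor$.
Use Lemma~\ref{lem:lowql} if $G\ge2$, and $\Gamma_{\rm ql}\ge1$ otherwise.
\end{proof}

\begin{remark}
Each upper bound compares the given plan with a short list of calendars with booking limits, one of which is random.
Their prices, durations and limits depend only on the costs and on the prices, durations and sales rates of the given plan.
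Choosing among them at random, in proportion to their coefficients in the proof, attains the guarantee in expectation without further knowledge of the choice model.
\end{remark}

\subsection{Mixed Logit Models and Random Arrivals}

The lower bounds do not depend on discontinuous demand.

\begin{lemma}
\label{lem:logit}
Lemmas~\ref{lem:lowsub} and~\ref{lem:lowql} remain true, with their ratios halved, for finite mixtures of multinomial logit models of the same respective forms.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:logit}.
\end{proof}

\begin{remark}
Fix an instance, let customers arrive as a Poisson process, and multiply $\lambda$ and all capacities by $T$.
By the usual fluid limit argument \citep{gvr,lvr}, the optimal expected profit divided by $T$ tends to $Z_\infty$ with unrestricted prices, and to $Z_K$ with $K$ prices per product fixed in advance.
Both theorems therefore also describe adaptive policies in large stochastic markets.
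\end{remark}

\section{Conclusion}
\label{sec:concl}

The optimality of constant prices under the MC model does not extend to general random utility models, even up to a constant factor.
The worst-case loss is of order $\sqrt{\log m}$ for quasilinear models with no price floors, and of order $\log m/\log\log m$ for substitutable models.
Theorems~\ref{thm:sub} and~\ref{thm:ql} also give the rate at which additional prices reduce this loss.
We have not optimized the constants, and the instances that exhibit the growth are large.
Our constructions convert a given dynamic plan; computing a good one is a separate problem.

\appendix
\section{Proofs}

Notation introduced in a subsection is local to it.
The \emph{mass} of a customer type is its arrival rate, and $\lambda$ is the sum of the masses.

\subsection{Proof of Lemma~\ref{lem:thin}}
\label{app:thin}

For $(j,s)\in S$, let $f_{js}:=w_sd_j^s/y_j$, so that $\sum_sf_{js}\le1/M$.
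Let $S_1$ contain the pairs of $S$ with $d_j^s\le y_j$.
Let $S_2$ contain the remaining pairs with $f_{js}>1/(KM)$, and let $S_3$ contain the rest.

For a single $s$, Lemma~\ref{lem:limits} with $t_s=1$ gives $\sum_{j:(j,s)\in S_1}p_j^sd_j^s\le Z_K$.
Averaging with the weights $w_s$ gives $\Pi(S_1)\le Z_K$.
Each product has fewer than $K$ pairs in $S_2$, so Lemma~\ref{lem:limits} with $t=w$ gives $\Pi(S_2)\le Z_K$.

It remains to treat $S_3$. Put
\[
\Lambda:=2\big(1+H+\ln(KM)\big),\qquad \Delta:=1+\ln(KM\Lambda).
\]
Since $\ln\Lambda\le\Lambda/2$, we have $\Delta\le\Lambda$ and $1+\ln\Lambda+H\le\Lambda$.
Let the $U_s$ be independent and uniform on $(0,1)$.
For every $s$, and for $(j,s)\in S_3$, define
\[
\tau_s:=\min\Big\{1,\frac{w_s}{\Lambda U_s}\Big\},\qquad
I_{js}:=\mathbf 1(U_s\le KMf_{js}),\qquad
z_{js}:=I_{js}\min\Big\{1,\frac{f_{js}}{\Lambda U_s}\Big\}.
\]
Set $I_{js}=z_{js}=0$ outside $S_3$.
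Because $d_j^s>y_j$ on $S_3$, we have $y_jz_{js}\le\tau_sd_j^s$.

For $0<a\le v$ we have $\int_0^v\min\{1,a/u\}\,du=a(1+\ln(v/a))$.
Since $KMf_{js}\le1$ on $S_3$, it follows that $\E z_{js}=f_{js}\Delta/\Lambda$ there, and that
\begin{equation}
\label{eq:means}
\E\sum_s\tau_s=\frac{1+\ln\Lambda+H}{\Lambda}\le1,\qquad
\E\sum_sI_{js}\le K,\qquad
\E\sum_sz_{js}\le1 .
\end{equation}

Each product $j$ keeps a uniformly random $K$-element subset of $\{s:I_{js}=1\}$, or the whole set if it is smaller.
With $T:=\max\{1,\sum_s\tau_s\}$, let
\[
t_s:=\frac{\tau_s}{T},\qquad
\sigma_{js}:=\frac{y_jz_{js}\,\mathbf 1(j\text{ keeps }s)}{T\max\{1,\sum_{s'}z_{js'}\}} .
\]
Every realization satisfies the hypotheses of Lemma~\ref{lem:limits}.

Fix $(j,s)\in S_3$, and put
\[
X_1:=\sum_{s'\ne s}\tau_{s'},\qquad
X_2:=\frac1K\sum_{s'\ne s}I_{js'},\qquad
X_3:=\sum_{s'\ne s}z_{js'} .
\]
The vector $(X_1,X_2,X_3)$ is independent of $U_s$, and each coordinate has mean at most one by \eqref{eq:means}.
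The denominator of $\sigma_{js}$ is at most $(1+X_1)(1+X_3)$.
Given all the uniform variables, and provided that $I_{js}=1$, product $j$ keeps $s$ with probability at least $1/(1+X_2)$.
The function $\prod_i(1+X_i)^{-1}$ is convex, being the exponential of a convex function.
Jensen's inequality therefore gives
\[
\E\sigma_{js}\ \ge\ y_j\,\E z_{js}\;\E\prod_{i=1}^3\frac1{1+X_i}\ \ge\ \frac{\Delta}{8\Lambda}\,w_sd_j^s .
\]
Hence $\Pi(S_3)\le(8\Lambda/\Delta)Z_K\le(16+16H/\Delta)Z_K$.
Adding the three bounds and using $\Lambda\ge1+H$ completes the proof.
\qed

\subsection{Proof of Lemma~\ref{lem:lowsub}}
\label{app:lowsub}

\paragraph{Products.}
Let $n=R^3$ and $D=G+\lceil\log_2(Gn)\rceil$.
Let $\F$ be the field with $2^D$ elements, and put $N=|\F^3|=2^{3D}$.
Choose distinct elements $\eta_{gi}\in\F$ for $1\le g\le G$ and $1\le i\le n$.
Choose additive subgroups $F_g\subseteq\F$ of size $2^g$.
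The products of \emph{class} $g$ are the cosets in $\F^3$ of the $n$ subgroups $F_g\cdot(1,\eta_{gi},\eta_{gi}^2)$.

Each class-$g$ product contains a fraction $\gamma_g:=2^g/N$ of the points.
There are $n/\gamma_g$ such products, and each point lies in exactly $n$ of them.
The total number of products is $J\le GnN\le2^{4D}$, which gives the stated size bound.

Distinct products with the same direction are disjoint, and any three distinct directions are linearly independent.
Thus two products share at most one point.
If three products meet pairwise, the differences of their intersection points are multiples of three independent directions and sum to zero, so the points coincide.
Consequently, every pairwise intersecting family of products has a common point.

Number the products $1,\dots,J$, and let $B=5JR$.
Product $j$ of class $g$ has inventory $2\gamma_gB^{-j}$.
Parametrize its price by $z_j$, as follows in the two forms of the lemma:
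\[
\text{(I)}\quad x_j=B^j+z_j,\ \ 0\le z_j\le R;
\qquad\qquad
\text{(II)}\quad x_j=B^j(1+z_j/R),\ \ z_j\ge-R .
\]

\paragraph{Customers.}
For each product $j$ and point $s\in j$, fix a label $\zeta_{js}\in\{0,\dots,R-1\}$, to be chosen below.
For each product $i$ there is a type $i$ of mass $B^{-i}$.
Its outside option has utility zero, and product $j$ has utility $u_{ij}-z_j$, where
\[
u_{ij}:=\begin{cases}
R & j=i,\\
R-\frac12+\zeta_{js}-\zeta_{is} & j<i\text{ and }i\cap j=\{s\},\\
3R+1 & j<i\text{ and }i\cap j=\varnothing,\\
-R-1 & j>i.
\end{cases}
\]
These utilities have the required form in both cases.

\paragraph{A dynamic plan.}
For each $s\in\F^3$, spend time $1/N$ offering the products that contain $s$, with $z_j=\zeta_{js}$.
Every type $i$ with $s\in i$ strictly prefers its own product and yields revenue at rate at least one.
Product $j$ of class $g$ is open for time $\gamma_g$ and sells at rate at most $\sum_{i\ge j}B^{-i}<2B^{-j}$.
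Hence $Z_\infty\ge Gn$.

\paragraph{Choosing the labels.}
A \emph{rounded menu} lists $K$ integers in $[-R,R]$ for each product.
Given such a menu, call a point $s$ \emph{$g$-good} if the following holds.
There are integers $\theta_j\in[-2R,R]$, indexed by the $n$ class-$g$ products through $s$ and nonincreasing in $j$, such that at least $n/G$ of these products have a menu entry within distance one of $\zeta_{js}+\theta_j$.

We claim that the labels can be chosen so that
\begin{equation}
\label{eq:good}
\text{for every rounded menu and every $g$, fewer than $R^2/\gamma_g$ points are $g$-good.}
\end{equation}
Choose the labels independently and uniformly.
For a fixed menu, point and sequence $\theta$, each product has such an entry with probability at most $3K/R=3/(64G)$, independently of the others.
By the Chernoff bound, at least $n/G$ products do so with probability at most $(3e/64)^{n/G}\le e^{-2n/G}$.
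There are at most $(n+1)^{3R+1}\le e^{n/G}$ nonincreasing sequences, since $n/G\ge64R^2$.
Thus each point is $g$-good with probability at most $e^{-n/G}$, independently across points.

Let $\nu=R^2/\gamma_g$.
Since $\ln N\le3R\le n/(2G)$, the probability that at least $\nu$ points are $g$-good is at most
\[
N^\nu e^{-\nu n/G}\ \le\ e^{-\nu n/(2G)}\ =\ e^{-32KRn/\gamma_g}.
\]
The class-$g$ products have at most $(2R+1)^{Kn/\gamma_g}\le e^{KRn/\gamma_g}$ rounded menus.
So \eqref{eq:good} fails with probability at most $Ge^{-31R}<1$.
Fix labels for which it holds.

\paragraph{Bounding a $K$-price plan.}
Any purchase of $j$ has $z_j\le3R+1$, and hence $x_j\le5B^j$.
Purchases by types of products other than their own therefore yield at most $5J/B\le1$ in total.
A purchase of $j$ by its own type has $z_j\in[-R,R]$ and $x_j\le2B^j$.
Such purchases yield revenue at rate at most $2$, and at most $4\gamma_g$ in total if $j$ has class $g$.

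Round the plan's values $z_j\in[-R,R]$ to the nearest integers, and pad them to form a rounded menu.
Let $C(t)$ be the set of products bought by their own types at a positive rate at time $t$.
These products meet pairwise.
Indeed, if $j<i$ were disjoint members of $C(t)$, type $i$ would get at least $2R+1$ from $j$ and at most $2R$ from $i$.
Choose a common point $s=s(t)$, which is arbitrary if $C(t)$ is empty.

Put $\delta_j=z_j-\zeta_{js}\in[-2R,R]$ for $j\in C(t)$.
The choice of type $i$ implies $\delta_i\le\delta_j+\frac12$ for all $j<i$ in $C(t)$.
Hence each $\delta_i$ is within $\frac12$ of the running minimum $\min\{\delta_j:j\in C(t),\,j\le i\}$.
Round these minima to nonincreasing integers $\theta_i$.
The rounded $z_i$ differs from $\zeta_{is}+\theta_i$ by at most $\frac32$, and so by at most one.
The sequence $\theta$ extends monotonically to the other products through $s$.
Therefore, unless $s(t)$ is $g$-good, $C(t)$ contains fewer than $n/G$ products of class $g$.

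Let $t_s$ be the total time with $s(t)=s$.
We sum the own-type revenue over classes $g$ and points $s$.
Pairs $(g,s)$ for which $s$ is not $g$-good contribute at most $2n$ altogether.
Every other pair contributes at most $2n\min\{t_s,2\gamma_g\}$.
By \eqref{eq:good}, those with $t_s\le\gamma_g/R^3$ contribute at most $2nG/R\le n$ altogether.
For the rest, the $\gamma_g$ double with $g$, so
\[
\sum_{g:\ \gamma_g<R^3t_s}\min\{t_s,2\gamma_g\}\ \le\ 2t_s+(3\log_2R+2)\,t_s .
\]
As $\sum_st_s=1$ and $\log_2R\ge7$, we conclude that
\[
Z_K\ \le\ 1+3n+2n(3\log_2R+4)\ \le\ 8n\log_2R .
\]
Together with $Z_\infty\ge Gn$, this proves the lemma.
\qed

\subsection{Proof of Lemma~\ref{lem:band}}
\label{app:band}

For each product $j$ and each of its bands $[c,2c)$ that is used by a pair in $S$, create a fare class with margin $c/2$.
Its price lies between $\psi_j$ and a price of the given plan, so it is admissible.
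Its booking limit is the volume of $j$ that the given plan sells at margins in this band.

Run period $s$ for time $w_s$.
In this period, offer each $j$ with $(j,s)\in S$ in the class corresponding to $p_j^s$, unless that class has reached its limit.
This is a feasible $K$-price plan.
Let $\Pi'\le Z_K$ be its profit.

A class that reaches its limit sells its original volume at no less than a quarter of the original margins.
These classes account for at most $4\Pi'$ of $\Pi(S)$.

Now let $(i,s)\in S$ belong to a class that never reaches its limit, so that $i$ is offered throughout period $s$.
For a product $j$ offered in this period, let $\pi_j$ be its new margin and $\delta_j=p_j^s-\pi_j$ its discount.
Then $p_j^s/2\le\delta_j\le3\pi_j$.
Consider a customer who would buy $i$ under the original offer $s$.
She now has positive surplus from $i$, so she buys some offered product $j\in\A_s$.
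Her two choices imply
\[
V_j-x_j^s+\delta_j\ \ge\ V_i-x_i^s+\delta_i\ \ge\ V_j-x_j^s+\delta_i .
\]
Thus $\pi_j\ge\delta_j/3\ge\delta_i/3\ge p_i^s/6$.
For fixed $s$, the events of originally buying different products are disjoint, and all new margins are positive.
Integrating over customers and time shows that these classes account for at most $6\Pi'$.
Hence $\Pi(S)\le10\Pi'$.
\qed

\subsection{Proof of Lemma~\ref{lem:lowql}}
\label{app:lowql}

Choose a prime $q$ with $GK\le q\le2GK$.
Let $\kappa$ be the least integer with $q^\kappa\ge2^qq^8$, and put $D=(2G+2)\kappa$.
Let $\LL$ be the field with $q^D$ elements, let $\LL^*=\LL\setminus\{0\}$, and put $n=|\LL^*|$.
For $g=1,\dots,G$, fix an $\F_q$-subspace $W_g\subset\LL$ of dimension
\[
k_g:=D-g\kappa\ \ge\ D/2+\kappa,
\]
and write $W_g^*=W_g\setminus\{0\}$.
Linear always means $\F_q$-linear.
Averages over $a$, $a'$, $f$ and $f'$ range over $\LL^*$ unless stated otherwise.

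\paragraph{A mixing inequality.}
If $h,r:\LL^*\to[0,2]$ and $\avg_ah(a)\ge1/G$, then for every $g$,
\begin{equation}
\label{eq:mix}
\avg_fr(f)\ \le\ \frac1G+\frac{\avg_a\big[h(a)\avg_{w\in W_g^*}r(aw)\big]}{\avg_ah(a)} .
\end{equation}
We use the Gauss sum bound \citep[Theorem 5.11]{ln}: for a nontrivial multiplicative character $\chi$ and any additive character $\xi$ of $\LL$, we have $|\sum_{z\in\LL^*}\chi(z)\xi(z)|\le q^{D/2}$.
The indicator of $W_g$ is an average of additive characters.
Hence
\[
\Big|\avg_{w\in W_g^*}\chi(w)\Big|\ \le\ \frac{q^{D/2}}{q^{k_g}-1}\ \le\ 2q^{-\kappa}.
\]
Expand $h$ and $r$ in multiplicative characters.
By Parseval's identity and the Cauchy--Schwarz inequality, the numerator in \eqref{eq:mix} differs from $(\avg h)(\avg r)$ by at most $8q^{-\kappa}\le G^{-2}$.
This proves \eqref{eq:mix}.

\paragraph{Products and customers.}
Let $B=2^{q+2}Gn^2$.
There is a product $(g,a,\alpha,f)$ for each \emph{level} $g$, each $a,f\in\LL^*$, and each linear map $\alpha:aW_g\to\F_q$.
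Its inventory is $3q^{-k_g}B^{-g}$.
There are at most $Gq^{3D}$ products.
Since $\kappa\ln q\le\ln(2^qq^9)\le4.1q$, we get $\ln m\le\ln G+37Gq\le75G^2K$.

Identify $\F_q$ with $\{0,\dots,q-1\}$ in exponents, and let $v_{g,c}:=2^cB^g$.
There is a type $(g,a,f,c)$ of mass $1/v_{g,c}$ for each level $g$, each $a,f\in\LL^*$ and each $c\in\F_q$.
It has valuation $v_{g,c}$ for the following \emph{acceptable} products, and $-1$ for all others:
\begin{itemize}
\item its \emph{own} products $(g,a,\alpha,f)$, for all $\alpha$;
\item its \emph{foreign} products $(g',a',\alpha',f')$, for which $g'<g$, $f\in a'W_{g'}$ and $\alpha'(f)\ne c$.
\end{itemize}
A customer who buys therefore chooses a cheapest acceptable product.
If type $(g,a,f,c)$ pays price $x$, it yields revenue at rate at most
\[
\omega_g(x,c):=\frac{x}{v_{g,c}}\,\mathbf 1(x\le v_{g,c}),
\qquad\text{where}\qquad
\sum_{c\in\F_q}\omega_g(x,c)\le2 .
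\]

\paragraph{A dynamic plan.}
Spend equal time on each linear map $s:\LL\to\F_q$.
For each $g,a,f$, offer the product $(g,a,s|_{aW_g},f)$ at price $v_{g,s(f)}/2$.
Type $(g,a,f,s(f))$ sees exactly one acceptable product and yields revenue at rate $1/2$.
A level-$g$ product is open for time $q^{-k_g}$.
The types that accept it have total mass less than $2B^{-g}+4n^2B^{-g-1}\le3B^{-g}$.
The plan is thus feasible, and $Z_\infty\ge Gn^2/2$.

\medskip
Now fix a feasible $K$-price plan, indexed by time $t\in[0,1]$.
We show in four steps that it earns at most $21n^2$.

\paragraph{Step 1: cheap and foreign purchases.}
Call $[B^g/G,\,2^qB^g]$ \emph{range $g$}.
These ranges are disjoint and increasing, and a level-$g$ type never pays a price above range $g$.
Its payments below range $g$ yield at most $2/G$ for each $(g,a,f)$, summed over $c$.
They contribute at most $2n^2$ in total.
From now on we count only purchases by level-$g$ types at prices in range $g$.

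Fix $t,a,f$.
Say that a product $(g',a',\alpha',f')$ with $f\in a'W_{g'}$ has \emph{label} $\alpha'(f)$.
A foreign purchase by type $(g,a,f,c)$ is made at the lowest price among offered products of level below $g$ that have a label different from $c$.
As $c$ varies, this price takes at most two values.
So foreign purchases yield revenue at rate at most $4$ per level.

Moreover, counted foreign purchases occur at no more than two levels.
Suppose that types with levels $g_1<g_2<g_3$ and last coordinates $c_1,c_2,c_3$ made such purchases, of products with labels $l_1,l_2,l_3$.
The three prices strictly increase.
The first product must then be unacceptable to the second and third types, and the second product to the third type.
This gives $l_1=c_2$, $l_1=c_3$ and $l_2=c_3$.
So $l_2=c_2$, which contradicts the second purchase being foreign.
Counted foreign purchases therefore contribute at most $8n^2$.

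\paragraph{Step 2: own purchases.}
Call a level-$g$ product \emph{active} if it is offered at a price in range $g$.
Let $\rho_{g,a,\alpha,f}(t)$ be its revenue rate from its own types when it is active, and zero otherwise.
Put
\[
r_{g,a}(f,t):=\sum_\alpha\rho_{g,a,\alpha,f}(t),\qquad r_g(t):=\avg_{a,f}r_{g,a}(f,t).
\]
It remains to prove that $\int_0^1\sum_gr_g(t)\,dt\le11$.

For fixed $g,a,f,t$, all own purchases are at the same price, so $r_{g,a}(f,t)\le2$.
The inventory constraint gives
\begin{equation}
\label{eq:inv}
\int_0^1\rho_{g,a,\alpha,f}(t)\,dt\ \le\ 3\cdot2^qq^{-k_g}.
\end{equation}
Active products of lower levels are strictly cheaper, so we also have the following property.
\begin{itemize}
\item[$(*)$] If $(g',a',\alpha',f')$ is active, $g>g'$ and $f\in a'W_{g'}^*$, then only the type with $c=\alpha'(f)$ can contribute to $r_{g,a}(f,t)$.
\end{itemize}

\paragraph{Step 3: fixed prices fit few linear maps.}
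Let $\Omega_{g,a,\alpha}(f,c)$ be the maximum of $\omega_g(x,c)$ over the prices $x$ that the plan uses for product $(g,a,\alpha,f)$, or zero if there are none.
Then $0\le\Omega\le1$ and $\sum_c\Omega_{g,a,\alpha}(f,c)\le2K$.
For $g'<g$, define the \emph{score} of $(g',a',\alpha')$ against $(g,a,\alpha)$ as
\[
\avg_{f\in a'W_{g'}^*}\Omega_{g,a,\alpha}\big(f,\alpha'(f)\big)\ \in\ [0,1].
\]
For a uniformly random linear $\alpha'$, the mean score is at most $2K/q\le2/G$.
The terms for linearly independent values of $f$ are pairwise independent, so the variance is at most $(q-1)/(q^{k_{g'}}-1)\le q^{1-k_{g'}}$.
By Chebyshev's inequality, at most $G^2q$ of the $q^{k_{g'}}$ maps $\alpha'$ have score above $3/G$.

Call $(g',a',\alpha')$ \emph{exceptional for $(g,a)$} if its score exceeds $3/G$ for some $\alpha$.
This notion does not depend on time.
For each $(g',a')$, at most $G^2q^{1+k_g}$ maps $\alpha'$ are exceptional.
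Define
\[
e_{g,a}(t):=\sum_{g'<g}\ \avg_{a',f'}\ \sum_{\alpha'\text{ exceptional for }(g,a)}\rho_{g',a',\alpha',f'}(t).
\]
Since $k_{g'}\ge k_g+\kappa$, inequality \eqref{eq:inv} and the choice of $\kappa$ give
\begin{equation}
\label{eq:exc}
\int_0^1e_{g,a}(t)\,dt\ \le\ 3G^3\,2^qq^{1-\kappa}\ \le\ G^{-2}.
\end{equation}

\paragraph{Step 4: all but two levels earn little.}
Fix $t$.
Call $(g,a)$ \emph{split} if the active products $(g,a,\cdot,\cdot)$ involve two different maps $\alpha$.
Let $g_0$ be the lowest level with $r_g(t)\ge1/G$.
Let $g_1$ be the lowest level at which at least a $1/G$ fraction of the values $a$ are split.
Either is $\infty$ if there is no such level.
We claim that
\begin{equation}
\label{eq:level}
r_g(t)\ \le\ \frac6G+G\avg_ae_{g,a}(t)\qquad\text{for all }g\notin\{g_0,g_1\}.
\end{equation}
This is immediate for $g<g_0$.

Suppose that $g>g_1$.
Two different linear maps on $a'W_{g_1}$ agree on at most a $1/q$ fraction of its nonzero points.
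If $(g_1,a')$ is split, then by $(*)$ the function $r_{g,a}(\cdot,t)$ vanishes wherever the two maps disagree.
Its average over $a'W_{g_1}^*$ is thus at most $2/q$.
Apply \eqref{eq:mix} at level $g_1$, with $h$ the indicator of the split values $a'$.
This gives $\avg_fr_{g,a}(f,t)\le1/G+2/q\le3/G$ for every $a$.

Finally, suppose that $g_0<g<g_1$.
The split values $a$ contribute at most $2/G$ to $r_g(t)$.
Fix any other $a$ that has active products, and let $\alpha$ be their common map.
Whenever $\rho_{g_0,a',\alpha',f'}(t)>0$, property $(*)$ shows that the average of $r_{g,a}(\cdot,t)$ over $a'W_{g_0}^*$ is at most the score of $(g_0,a',\alpha')$ against $(g,a,\alpha)$.
That score is at most $3/G$ unless the triple is exceptional, and at most one in any case.
Let
\[
h(a'):=\avg_{f'}\sum_{\alpha'}\rho_{g_0,a',\alpha',f'}(t)\ \in\ [0,2],
\]
whose average is $r_{g_0}(t)\ge1/G$.
We have just shown that
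\[
\avg_{a'}\Big[h(a')\avg_{w\in W_{g_0}^*}r_{g,a}(a'w,t)\Big]\ \le\ \frac3G\,r_{g_0}(t)+e_{g,a}(t).
\]
By \eqref{eq:mix}, $\avg_fr_{g,a}(f,t)\le4/G+Ge_{g,a}(t)$.
Averaging over $a$ proves \eqref{eq:level}.

The levels $g_0$ and $g_1$ contribute at most $2$ each.
Summing \eqref{eq:level} over the other levels, integrating, and using \eqref{eq:exc} gives
\[
\int_0^1\sum_gr_g(t)\,dt\ \le\ 4+6+1\ =\ 11 .
\]
With Step 1, this shows that $Z_K\le21n^2$, and hence $Z_\infty/Z_K\ge G/42$.
\qed

\subsection{Proof of Lemma~\ref{lem:logit}}
\label{app:logit}

Add independent Gumbel noise of scale $\varepsilon$ to every utility, including that of the outside option.
Each type becomes a multinomial logit segment with the same price coefficients.
In the dynamic plans above, the counted customers have strict preferences.
The inventories have slack even if every type that can buy a product does so.
Those plans therefore remain feasible for small $\varepsilon$, and their profit bounds hold up to $o(1)$.

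Let $C$ be the bound on $Z_K$ proved for the instance without noise.
Suppose that feasible $K$-price plans earn at least $C+\eta$, for some $\eta>0$, along a sequence $\varepsilon\to0$.
Each plan is described by $JK$ prices and by durations for the $(K+1)^J$ patterns that assign each product one of its prices or close it.
Pass to a subsequence along which the durations and each type's choice probabilities converge, and the prices converge in $[0,\infty]$.

A price $x_j\to\infty$ has purchase probability at most $\exp((\xi_j-\beta_jx_j)/\varepsilon)$, where $\xi_j-\beta_jx_j$ is the utility without noise.
Its sales and revenue vanish, so we treat it as closed in the limit.
The other limiting probabilities are supported on utility-maximizing alternatives.
The limit is thus a feasible $K$-price plan for the original instance, under some randomized tie-breaking, with profit at least $C+\eta$.
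This is impossible, because the bound $C$ was proved for arbitrary tie-breaking.
Hence a sufficiently small $\varepsilon$ preserves at least half of the stated ratio.
\qed

\end{document}
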